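# Trading Charts for Distortion: Linear Encoders on Product Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chart autoencoder with linear encoders covers a manifold by open sets, each projected in a bi-Lipschitz way onto a subspace of the intrinsic dimension. We ask how many charts can be saved by tolerating a larger distortion $K$, and answer this for products of $n$ copies of a closed manifold. Every such product needs at least $e^{cn/K}$ linear charts. For products of spheres of dimension at least three, $Cn\log(2n)\,e^{Cn/K}$ charts suffice, so the exponent $n/K$ is sharp. For an arbitrary factor, $\mathrm{poly}(n)\,e^{Cn/K^\gamma}$ charts suffice for some $\gamma>0$. Any $\gamma<1$ works for the two-sphere and any $\gamma<2/3$ for the circle. In particular, the flat $n$-torus needs exponentially many linear charts at bounded distortion, but only polynomially many at distortion $n^{3/2+\epsilon}$.

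## 1 Introduction

Data with several independent modes of variation often lie near a product manifold. For example, $n$ torsion angles of a molecule range over a flat torus, $n$ bond directions over $(\mathcal S^2)^n$, and $n$ unit quaternions over $(\mathcal S^3)^n$. None of these manifolds embeds in a Euclidean latent space of its own dimension. Chart autoencoders [12] therefore use several latent spaces.

Schonsheck, Mahan, Klock, Cloninger and Lai [13] observed that each chart encoder may be a linear projection, provided it is bi-Lipschitz on its chart. They call such an atlas a *finite distortion embedding* and propose it as a way to avoid exponentially many charts. Their definition leaves the size of the distortion free, although it controls the sensitivity of the decoder. This suggests a quantitative question: **what is the exchange rate between distortion and the number of linear charts?**

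Multiplying atlases of the factors gives $C^n$ charts, however much distortion is allowed. We show that encoders which mix the factors do far better. Our contributions are:

1. A lower bound of $e^{cn/K}$ charts at distortion $K$, for the $n$-th power of every closed connected manifold.
2. A matching upper bound for products of spheres of dimension at least three.
3. An upper bound of the same shape for every factor, with a power of $K$ in place of $K$. Thus polynomial distortion always permits polynomially many charts.

**Related Work.** Shaham, Cloninger and Coifman [14] build linear charts by projecting small balls onto tangent spaces. The reach condition of [13, Theorem 4.2] allows larger charts. On $(\mathcal S^p)^n$ both methods use sets of bounded diameter, and hence at least $(c\sqrt n)^{pn}$ charts. The Gauss map condition of [13] applies only to hypersurfaces. Paluzo-Hidalgo and Ike [9] study topological constraints on nonlinear atlases, and Pottier, Lesueur and Thorin [10] study a single linear encoder experimentally. We know of no earlier subexponential bound for linear atlases of these products.

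Other results use more latent coordinates than the intrinsic dimension. Random projections then preserve distances on a whole manifold [2], and one extra coordinate gives almost sure recovery without a Lipschitz bound [1]. For scalar discrete-continuous sources, Wu and Verdú [17, Theorem 6] obtain Lipschitz decoders at every rate above the information dimension, with a constant exponential in the inverse excess rate. Here there are no extra coordinates, and every point must be encoded.

Our upper bounds use Gordon's comparison inequality [6, 7], including its conditional use as in [16]. Estimating a Gaussian width through squared distances follows [4, 15]. Unequal column weights are borrowed from power allocation in coding and compressed sensing [8, 18], and the final random covering is in the style of Rogers [11]. The lower bound enlarges a set one coordinate at a time, as in isoperimetry for the supremum distance [3].

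## 2 Description of the Problem

Let $M\subset\mathbb R^D$ be a smooth, compact, connected submanifold without boundary, of dimension $p\ge1$. The product $M^n\subset\mathbb R^{Dn}$ has dimension $pn$ and carries the Euclidean distance. We write $\mathcal S^p$ for the unit sphere in $\mathbb R^{p+1}$.

**Definition 2.1.** A *linear chart of distortion $K$* is an open set $U\subset M^n$ together with an orthogonal projection $\pi$ onto a $pn$-dimensional subspace, such that
$$|\pi(x)-\pi(y)|\ge |x-y|/K\qquad\text{for all }x,y\in U.$$
Let $N(M^n,K)$ be the least number of such charts that cover $M^n$.

As in [13, Definition 4.1], we place no condition on the shape of $U$. In particular, it may be disconnected.

Any linear map $L:\mathbb R^{Dn}\to\mathbb R^{pn}$ with $\|L\|\le1$ may be used in place of $\pi$, because the projection onto its row space satisfies $|\pi v|\ge|Lv|$. Tangent projections show that $N(M,2)<\infty$, and taking products gives
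$$N(M^n,K)\le N(M,2)^n\qquad(K\ge2).\tag{1}$$

**Example 1.** The product of two copies of the three-arc atlas of the circle has nine charts. Mixing the factors reduces this to three. For $\omega^3=1$, define on $\mathcal S^1\times\mathcal S^1\subset\mathbb C^2$
$$L_\omega(z_1,z_2)=(2z_1+\omega z_2)/\sqrt5,\qquad U_\omega=\{\operatorname{Im}(\omega z_2\bar z_1)>1/3\}.$$
These three annuli cover the torus. On the closure of $U_\omega$, the modulus of $L_\omega$ smoothly determines $z_2\bar z_1$, and its argument then determines $z_1$. So each chart has finite distortion.

## 3 Description of Model

Our atlases divide the $n$ factors into blocks of about $b$ factors. Larger blocks give fewer charts and more distortion.

**Encoder.** On one block the encoder is a multiple of $GS$. Here $G$ is a $pb\times Db$ standard Gaussian matrix, and $S$ multiplies the $j$-th factor by
$$s_j=(j/b)^{1/a}\quad\text{if }0<a<2,\qquad s_j=1\quad\text{if }a=2.\tag{2}$$
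The distortion will be of order $b^{1/2+1/a}$. We call $a$ *admissible* in the following cases.

| Factor | Admissible $a$ |
|---|---|
| arbitrary $M$ | all sufficiently small $a\in(0,1)$, depending on $M$ |
| $\mathcal S^1$ | $0<a<1$ |
| $\mathcal S^2$ | $0<a<2$ |
| $\mathcal S^p$, $p\ge3$ | $a=2$ |

**Chart Selection.** The encoder is never injective on all of $M^b$. The main point is that, at a typical base point, the chord directions it nearly annihilates have Gaussian width bounded independently of $b$. A bounded number of auxiliary Gaussian functionals therefore detects all of them. We read these functionals modulo a lattice and use them only to cut out the chart domain. They add no latent coordinates. Chart selection costs $O(\log b)$ bits per block, and $O(1)$ bits when $a=2$.

## 4 Theoretical Analysis

Constants $c,C>0$ may change from line to line. They depend only on $M$ and on the chosen exponent $a$ or $\gamma$.

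**The Cost of Low Distortion.** The Jacobian of a linear encoder has mean zero along every factor. This forces each well-conditioned chart to be small.

**Theorem 4.1.** *For every $M$, all $n\ge1$ and all $K\ge1$,*
$$N(M^n,K)\ge e^{cn/K}.$$

*Proof.* See Appendix A.1. ∎

**Products of Spheres.** The lower bound has the correct order in the exponent.

**Theorem 4.2.** *Let $p\ge3$. For all $n\ge1$ and $K\ge2$,*
$$N\big((\mathcal S^p)^n,K\big)\le Cn\log(2n)\,e^{Cn/K}.$$
*Consequently, for $n\ge2$ and $2\le K\le n/\log n$,*
$$c\,\frac nK\le\log N\big((\mathcal S^p)^n,K\big)\le C\,\frac nK .$$

*Proof.* See Appendices A.2–A.5. ∎

For these manifolds, polynomially many linear charts suffice exactly when the distortion is at least of order $n/\log n$.

**General Factors.** With unequal weights, a power law holds for every factor.

**Theorem 4.3.** *For every $M$ there is $\gamma>0$ such that, for all $n\ge1$ and $K\ge2$,*
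$$N(M^n,K)\le(2n)^Ce^{Cn/K^\gamma}.$$
*One may take any $\gamma\in(0,1)$ for $M=\mathcal S^2$, and any $\gamma\in(0,2/3)$ for $M=\mathcal S^1$.*

*Proof.* See Appendices A.2–A.5. ∎

Together, Theorems 4.1 and 4.3 show that for every $M$ and every sequence $K_n\ge2$,
$$N(M^n,K_n)=e^{o(n)}\quad\text{if and only if}\quad K_n\to\infty.$$

The three cases for spheres come from the function $1/|z|$ on $\mathbb R^{p+1}\setminus\{0\}$. It is subharmonic for $p=1$, harmonic for $p=2$, and strictly superharmonic for $p\ge3$.

**Unlimited Distortion.** Some growth in $n$ remains at every distortion.

**Proposition 4.4.** *For all $p,n\ge1$ and every finite $K$, we have $N((\mathcal S^p)^n,K)>\log_{p+1}(pn+1)$.*

*Proof.* See Appendix A.6. ∎

## 5 Conclusion

On product manifolds, linear encoders avoid exponentially many charts precisely when their distortion is allowed to grow. We have determined the exchange rate up to constants for spheres of dimension at least three, and up to a factor $K^{o(1)}$ for two-spheres. For the flat torus, the best exponent lies between $2/3$ and $1$, and we have not determined it. It also remains open whether the same upper bounds hold with connected chart domains.

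## A Proofs

Fix $\kappa\ge1$ that bounds the second fundamental form of $M$ and satisfies
$$\operatorname{dist}(y-x,T_xM)\le\kappa|y-x|^2\qquad(x,y\in M).\tag{3}$$
Such a constant exists because $M$ has positive reach [5, Theorem 4.18]. Inequality (3) holds on every $M^n$ with the same $\kappa$. All Gaussian vectors and matrices below are standard and, unless defined from one another, independent.

### A.1 Proof of Theorem 4.1

If $M$ is not orientable, lift everything to its connected orientation cover, immersed in $\mathbb R^D$. Lifting preserves normalized volumes and tangent spaces, so we may assume $M$ is oriented. Let $\mu$ be its normalized volume.

Let $\mathcal F$ be the space of functions on $M$ that depend linearly on the oriented unit tangent $p$-vector. It is finite dimensional. Each $\varphi\in\mathcal F$ has mean zero by Stokes' theorem, since constant forms on $\mathbb R^D$ are exact. By equivalence of norms, there is $\eta>0$ with $\int\varphi_-\,d\mu=\frac12\|\varphi\|_1\ge\eta\|\varphi\|_\infty$. Hence
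$$\mu\{\varphi>0\}\le1-\eta\qquad(\varphi\in\mathcal F).\tag{4}$$

A compact connected Riemannian manifold has positive Cheeger constant: the outer Minkowski content of a closed set $B$ is at least $c\min(\mu(B),1-\mu(B))$. Integrating this over the closed geodesic neighborhoods $B_t$ gives
$$\mu(B_\epsilon)\ge e^{c\epsilon}\mu(B)\qquad\text{whenever }\mu(B_\epsilon)\le1-\eta.\tag{5}$$

Now let $L:\mathbb R^{Dn}\to\mathbb R^{pn}$ have norm at most one. Let $\sigma(x)$ and $f(x)$ be the least singular value and the oriented determinant of $L$ on $T_xM^n$. Suppose each $y_j$ is within geodesic distance $\epsilon$ of $x_j$. Parallel transport in each factor gives an isometry $T_xM^n\to T_yM^n$ that moves unit vectors by at most $\kappa\epsilon$. Thus $|\sigma(x)-\sigma(y)|\le\kappa\epsilon$.

Put $\epsilon=1/(2\kappa K)$ and $A_0=\{\sigma\ge1/K,\ f>0\}$. Obtain $A_j$ from $A_{j-1}$ by allowing the $j$-th coordinate to move a distance at most $\epsilon$. Every point of $A_j$ is joined to $A_0$ by a path on which $\sigma>0$, so $A_j\subset\{f>0\}$.

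As a function of $x_j$ alone, $f$ belongs to $\mathcal F$. By (4), every slice of $A_j$ in direction $j$ has measure at most $1-\eta$. Then (5) and Fubini's theorem give $\mu^n(A_j)\ge e^{c\epsilon}\mu^n(A_{j-1})$. Hence $\mu^n(A_0)\le e^{-cn/K}$, and the same holds with $f<0$.

A chart of distortion $K$ is open, so $\sigma\ge1/K$ on it. Its measure is therefore at most $2e^{-cn/K}$, which gives $2N\ge e^{cn/K}$. Also $N\ge2$, because $f$ vanishes somewhere. Thus $N^2\ge e^{cn/K}$. ∎

### A.2 Gaussian comparison

We use Gordon's theorem [6, 7] in the following form. Let $(w_i,e_i,f_i)$ be a bounded family in $\mathbb R^q\times\mathbb R^k\times\mathbb R$. Let $G\in\mathbb R^{k\times q}$, $g\in\mathbb R^q$, $\zeta\in\mathbb R^k$ and $\xi\in\mathbb R$ be Gaussian. Then
$$\inf_i\big[\,|e_i+Gw_i|+\xi|w_i|+f_i\big]\quad\text{stochastically dominates}\quad\inf_i\big[\,\big|e_i+|w_i|\zeta\big|+\langle g,w_i\rangle+f_i\big].$$

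We need three consequences. For unit vectors $w_i$ and $t\ge0$, taking expectations and using $\mathbb E|\zeta|\ge\sqrt{k-1}$ gives
$$\mathbb E\sup_i\big[f_i-t|Gw_i|\big]\le\mathbb E\sup_i\big[f_i+t\langle g,w_i\rangle\big]-t\sqrt{k-1}.\tag{6}$$
Restricting to the event $\xi\le0$ gives
$$\mathbb P\Big(\inf_i|e_i+Gw_i|\le s\Big)\le2\,\mathbb P\Big(\inf_i\big[\,\big|e_i+|w_i|\zeta\big|+\langle g,w_i\rangle\big]\le s\Big).\tag{7}$$
Finally, let $W$ be a set of unit vectors with Gaussian width $\omega=\mathbb E\sup_{w\in W}\langle g,w\rangle$. By [7] and Gaussian concentration, with probability at least $0.97$,
$$\sqrt{k-1}-\omega-3\le|Gw|\le\sqrt k+\omega+3\qquad\text{for all }w\in W.\tag{8}$$

### A.3 The width of the chord directions

For $x\in M$ and $g\in\mathbb R^D$, let $g^\parallel$ and $g^\perp$ be the tangent and normal components of $g$ at $x$. For $u>0$ define
$$H_x(u,g)=\max_{z\in u(M-x)}\big(2\langle g,z\rangle-|z|^2\big)-|g^\parallel|^2=|g^\perp|^2-\operatorname{dist}\big(g,u(M-x)\big)^2 .$$
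This function is locally Lipschitz in $u$, and its derivative is understood almost everywhere. For Gaussian $g$, put $h_x(u)=\mathbb EH_x(u,g)$.

**Lemma A.1.** *We have $|H_x|\le|g|^2$ and*
$$|H_x|+|u\,\partial_uH_x|\le C\min(|g|^2,|g|^3/u).$$
*Moreover, $-p\le h_x(u)\le\min(-p+C_0u,\ C_0/u)$ for a constant $C_0$.*

*Proof.* Let $z$ be a point of $u(M-x)$ nearest to $g$. Since $0\in u(M-x)$, we have $|g-z|\le|g|$ and $|z|\le2|g|$. In particular $|H_x|\le|g|^2$.

By (3), $|z^\perp|\le\kappa|z|^2/u$, so $H_x\le2|g||z^\perp|\le C|g|^3/u$. The point $z'=u(\exp_x(g^\parallel/u)-x)$ satisfies $|z'|\le|g^\parallel|$ and $|z'-g^\parallel|\le\kappa|g|^2/u$. Using it in the maximum gives $H_x\ge-C|g|^3/u$.

At a point of differentiability, $u\,\partial_uH_x=2\langle g-z,z\rangle$, which has modulus at most $4|g|^2$. The vector $g-z$ is normal to $u(M-x)$ at $z$. Applying (3) at that point bounds the same quantity by $2\kappa|g||z|^2/u$.

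Lastly, $0\le H_x+|g^\parallel|^2\le2u|g|\operatorname{diam}M$. Taking expectations completes the proof. ∎

**Lemma A.2.** *Let $M=\mathcal S^p$, so that $h=h_x$ does not depend on $x$.*

*(a) $|\mathbb E\,u\,\partial_uH_x|\le C\min(1,u^{-2})$.*

*(b) If $p\ge2$, then $h<0$. If $p\ge3$ and $u_0>0$, then $h(u)\le-c/u^2$ for $u\ge u_0$, with $c$ depending also on $u_0$.*

*(c) If $p=1$ and $0<a<1$, then $\int_0^Th(u)u^{a-1}\,du<0$ for every $T\in(0,\infty]$.*

*Proof.* Maximizing over the sphere gives
$$H_x=2u\big(|ux+g|-u-\langle g,x\rangle\big)-|g^\parallel|^2 .$$
For $|g|\le u/2$ this equals $|g^\parallel|^2\Phi(g/u)$, where $\Phi(y)=2/(|x+y|+1+\langle x,y\rangle)-1$ is smooth on $|y|\le1/2$. On that ball, $u\,\partial_uH_x$ is therefore an odd function of $g$ plus $O(|g|^4/u^2)$. The odd part integrates to zero, and Lemma A.1 controls the region $|g|>u/2$. This proves (a).

Since $\Delta|z|=p/|z|$ on $\mathbb R^{p+1}$, the heat equation gives
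$$\mathbb E|ux+g|-u=\frac p2\int_0^1\mathbb E\,|ux+\sqrt\tau g|^{-1}\,d\tau.$$
Let $\rho=\sqrt\tau|g|$ with $\tau$ uniform on $[0,1]$, and let $e$ be uniform on $\mathcal S^p$. Then
$$h(u)=p\,\mathbb E\,\phi(u/\rho),\qquad\phi(s)=\mathbb E\,|x+e/s|^{-1}-1.\tag{9}$$

For $p\ge2$, the function $1/|z|$ is superharmonic, so $\phi\le0$. Also $\phi(0+)=-1$, so $h<0$. Taylor's formula and $\Delta|z|^{-1}=-(p-2)|z|^{-3}$ give
$$s^2\phi(s)\to-\frac{p-2}{2(p+1)}\qquad(s\to\infty).$$
For $p\ge3$, restricting (9) to a fixed interval of small values of $\rho$ proves the rest of (b).

Let $p=1$ and $c_l=16^{-l}\binom{2l}l^2$. The binomial series and Parseval's identity give
$$\phi(s)=-1+\sum_{l\ge0}c_ls^{2l+1}\quad(s<1),\qquad\phi(s)=\sum_{l\ge1}c_ls^{-2l}\quad(s>1).$$
So $\phi$ changes sign exactly once, from negative to positive. For $0<a\le1$,
$$I(a):=\int_0^\infty\phi(s)s^{a-1}\,ds=-\frac1a+\frac1{1+a}+\sum_{l\ge1}c_l\Big(\frac1{2l+1+a}+\frac1{2l-a}\Big).$$
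Termwise differentiation shows that $I$ is strictly increasing. Put $t_l=2lc_l/(2l-1)$. Since $c_{l+1}=c_l(2l+1)^2/(2l+2)^2$,
$$I(1)=\sum_{l\ge0}c_l\Big(\frac1{2l+2}+\frac1{2l-1}\Big)=\sum_{l\ge0}(t_l-t_{l+1})=0 .$$
Thus $I(a)<0$ for $a<1$. The single sign change makes every partial integral of $\phi(s)s^{a-1}$ from $0$ negative as well. Part (c) now follows from (9) by Fubini's theorem and rescaling. ∎

From now on, $a$ is admissible, $b\ge3$, $d=pb$, and $x\in M^b$ is fixed. All constants are uniform in $b$ and $x$. For Gaussian $g=(g_1,\dots,g_b)$, set
$$Y(\lambda)=\sum_{j=1}^bH_{x_j}(\lambda s_j,g_j),\qquad m=m(\lambda)=b\lambda^{-a},\qquad\lambda_0=\frac{\sqrt p}{\operatorname{diam}M}.$$

**Lemma A.3.** *There is $c_*>0$ such that $\mathbb E\sup_{\lambda\ge\lambda_0}[Y(\lambda)+c_*m(\lambda)]\le C$.*

*Proof.* We first show that
$$\mathbb EY(\lambda)\le C-cm\qquad(\lambda\ge\lambda_0).\tag{10}$$
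For $a=2$ this is Lemma A.2(b). For $a<2$, we choose a continuous function $\bar h$ on $[0,\infty)$ that dominates every $h_{x_j}$, is $O(u^{-a'})$ at infinity for some $a'>a$, and satisfies
$$F(T):=\int_0^T\bar h(u)u^{a-1}\,du<0\qquad\text{for all }T\in(0,\infty].$$

- For $\mathcal S^1$, take $\bar h=h$ and use Lemma A.2(c).
- For $\mathcal S^2$, take $\bar h(u)=-c(1-u)_+$ and use Lemma A.2(b).
- For arbitrary $M$, take $\bar h(u)=\min(-p+C_0u,C_0/u)$. It changes sign once, and $F(\infty)\le-p/a+C_0/(1+a)+C_0/(1-a)$. This is negative for small $a$, which is the smallness required for admissibility.

Since $\lambda s_j=(j/m)^{1/a}$, the quantity $m^{-1}\sum_{j\le b}\bar h(\lambda s_j)$ is a Riemann sum of mesh $1/m$ for
$$\int_0^{\lambda^a}\bar h(t^{1/a})\,dt=aF(\lambda).$$
The integrand is uniformly continuous, and its modulus has a decreasing integrable majorant. The error therefore tends to zero as $m\to\infty$, uniformly in $\lambda$. As $\sup_{\lambda\ge\lambda_0}F(\lambda)<0$, this proves (10) for large $m$. For bounded $m$, the majorant gives $\mathbb EY\le Cm$, which suffices.

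Next put $V=\sum_j\min(1,(\lambda s_j)^{-2})$. By (2), $V\le Cm$. Lemma A.1, independence, and the inequality $e^t\le1+t+t^2e^{|t|}$ show that for a small fixed $\theta>0$,
$$\mathbb Ee^{2\theta Y(\lambda)}\le\exp\big(2\theta\,\mathbb EY+C\theta^2V\big)\le Ce^{-c'm}.$$

The variance of $\lambda Y'(\lambda)$ is at most $CV$, by Lemma A.1. For spheres its mean has modulus at most $CV$, by Lemma A.2(a). For arbitrary $M$ we have $a<1$, and its mean has modulus at most $C\sum_j\min(1,(\lambda s_j)^{-1})\le Cm$. In all cases,
$$\|\lambda Y'(\lambda)\|_{L^2}\le C(m+\sqrt m).$$

Let $c_*=c'/(4\theta)$ and $X=Y+c_*m$. Since $X(\lambda)\to0$ as $\lambda\to\infty$,
$$\sup_{\lambda\ge\lambda_0}e^{\theta X}\le1+\theta\int_{\lambda_0}^\infty|\lambda X'|\,e^{\theta X}\,\frac{d\lambda}\lambda .$$
By Cauchy–Schwarz, the right side has expectation at most
$$1+C\int_0^\infty(m+\sqrt m)\,e^{-c'm/4}\,\frac{dm}m\le C.$$
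Jensen's inequality finishes the proof. ∎

A *chord at $x$* is a vector $v=y-x\ne0$ with $y\in M^b$. To each chord we associate
$$w=\frac{Sv}{|Sv|},\qquad\psi(v)=\begin{cases}\dfrac{c_*}{2p}\,|v|^2,&a=2,\\[2mm]\dfrac d4\,b^{-2/a}\,\dfrac{|v|^2}{|Sv|^2},&a<2.\end{cases}$$
The next lemma says that these directions are barely wider than the unit sphere of the tangent space, even with the reward $\psi$ added.

**Lemma A.4.** $\ \mathbb E\sup_v\big[\sqrt d\,\langle g,w\rangle+\psi(v)\big]\le d+C.$

*Proof.* Put $\lambda=\sqrt d/|Sv|\ge\lambda_0$ and $z=\sqrt d\,w$. Then $z_j\in\lambda s_j(M-x_j)$ and
$$\sqrt d\,\langle g,w\rangle=\frac d2+\sum_j\Big(\langle g_j,z_j\rangle-\frac{|z_j|^2}2\Big).$$
The $j$-th summand is at most the nonnegative number $Q_j=\frac12\big(H_{x_j}(\lambda s_j,g_j)+|g_j^\parallel|^2\big)$. Also $\mathbb E\sum_j|g_j^\parallel|^2=d$.

If $a=2$, then $\psi=c_*m/2$, and Lemma A.3 gives the claim.

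If $a<2$, then $\psi=\frac14\sum_jj^{-2/a}|z_j|^2$. The expression
$$\langle g_j,z_j\rangle-\tfrac12|z_j|^2+\tfrac14j^{-2/a}|z_j|^2$$
is negative when $|z_j|>4|g_j|$. Hence it is always at most $Q_j+4j^{-2/a}|g_j|^2$. Since $\sum_jj^{-2/a}<\infty$, Lemma A.3 again gives the claim. ∎

### A.4 Chords that are nearly annihilated

Let $G$ be a $d\times Db$ Gaussian matrix.

**Lemma A.5.** *There is a constant $k$ with the following property. If $\Gamma$ is a $k\times Db$ Gaussian matrix, then with probability at least $0.9$, every chord at $x$ satisfies:*

*(a) $\psi(v)\le C+\sqrt d\,|Gw|$;*

*(b) if $\sqrt d\,|Gw|\le1$, then $1\le|\Gamma w|\le C$.*

*Proof.* Let $G_0$ consist of the first $d-1$ rows of $G$, and let $t=\sqrt{d-1}$. For a further Gaussian vector $g'$, define
$$Z(G_0)=\mathbb E_{g'}\sup_v\big[\langle g',w\rangle+\psi(v)-t|G_0w|\big].$$
Apply (6) with $g'$ fixed. The vector $g'+tg$ is distributed as $\sqrt d\,g$, so Lemma A.4 gives
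$$\mathbb EZ\le d+C-\sqrt{(d-1)(d-2)}\le C+2.$$

On the other hand,
$$Z\ge\sup_v\big[\psi(v)-t|G_0w|\big]\ge0.$$
For the last inequality, note that $G_0$ annihilates a unit vector of the $d$-dimensional space $T_xM^b$. This vector is a limit of directions $w$, because $S$ maps $T_xM^b$ onto itself.

Markov's inequality now gives $Z\le C_1$ with probability at least $0.95$. On this event (a) holds, and $\{w:\sqrt d\,|G_0w|\le1\}$ has Gaussian width at most $C_1+1$. Applying (8) to $\Gamma$, with $\sqrt{k-1}\ge C_1+5$, gives (b). ∎

It remains to control short chords. The sharp exponent in Theorem 4.2 requires doing so up to a length independent of $b$.

**Lemma A.6.** *There are constants $\epsilon,c>0$ with the following property. Put $r=c$ if $a=2$, and $r=cb^{-1/2-1/a}$ if $a<2$. With probability at least $0.9$, we have $\|G\|\le C\sqrt b$ and*
$$|GSv|\ge\epsilon b^{-1/a}|v|\qquad\text{for every chord at }x\text{ with }|v|\le r.$$

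*Proof.* The norm bound holds with probability at least $0.99$, since $\mathbb E\|G\|\le\sqrt d+\sqrt{Db}$.

Let $J$ be the restriction of $G$ to $T_xM^b$, viewed as a $d\times d$ Gaussian matrix, and let $\zeta\in\mathbb R^d$ be Gaussian. The kernel of $(J,\zeta)$ is a uniformly distributed line. So $J^{-1}\zeta$ is distributed as a Gaussian vector divided by an independent Gaussian scalar. Also $\sum_js_j^{-2}\le Cb^{2/a}$. Finally, any matrix $A$ with top right singular vector $e$ satisfies $\|A\|\,|\langle\zeta,e\rangle|\le|A\zeta|$. These facts show that with probability at least $0.99$,
$$\|S^{-1}J^{-1}\|+|S^{-1}J^{-1}\zeta|\le Cb^{1/a}.\tag{11}$$

**Case 1: $a<2$.** By (3) and (11),
$$|GSv|\ge c'b^{-1/a}\big(|v|-\kappa|v|^2\big)-C\sqrt b\,|v|^2.$$
This proves the claim when the constant in $r$ is small.

**Case 2: $a=2$.** Here $M=\mathcal S^p$ and $S$ is the identity. Let $|v|\le r\le1/2$, and write $w_j=t_j+\nu_jx_j$ with $t_j\perp x_j$. The equation of the sphere gives
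$$\nu_j=-\tfrac12|v|\,\big(|t_j|^2+\nu_j^2\big).$$
It follows that $|w_j|^2\le2|t_j|^2$, so $|\nu_j|\le r|t_j|^2$ and $|t|^2\ge1/2$. For Gaussian $g\in\mathbb R^b$, put
$$Q(t)=\Big(\sum_j|t_j|^4\Big)^{1/2},\qquad\Psi(t)=Q(t)+\Big|\sum_jg_j|t_j|^2\Big|+\|g\|_\infty Q(t)^2 .$$
The formula for $\nu_j$ then yields
$$|\nu|+|\langle g,\nu\rangle|\le r\,\Psi(t).\tag{12}$$

We claim that with probability at least $0.99$,
$$\Psi(t)\le C/\sqrt b+|Jt+\rho\zeta|\qquad\text{for all unit vectors }\tau=(t,\rho)\in\mathbb R^{d+1}.\tag{13}$$
Apply (6) to the matrix $(J,\zeta)$, with $g$ fixed. For Gaussian $\tilde g\in\mathbb R^{d+1}$, this gives
$$\mathbb E\sup_\tau\big[\Psi(t)-|Jt+\rho\zeta|\big]\le\mathbb E\sup_\tau\big[\Psi(t)+\langle\tilde g,\tau\rangle\big]-\sqrt{d-1}.\tag{14}$$

Let $\tau^0=(t^0,\rho^0)=\tilde g/|\tilde g|$, let $\delta=|\tau-\tau^0|\le2$, and let $R^2=\sum_jg_j^2|t^0_j|^2$. The function $Q^{1/2}$ is a norm dominated by the Euclidean norm. Expanding around $\tau^0$ therefore gives
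$$\langle\tilde g,\tau\rangle=|\tilde g|(1-\delta^2/2),\qquad\Psi(t)\le8\Psi(t^0)+2R\delta+33(1+\|g\|_\infty)\delta^2 .$$
If $|\tilde g|\ge132(1+\|g\|_\infty)$, maximizing over $\delta$ bounds the supremum on the right of (14) by
$$|\tilde g|+8\Psi(t^0)+4R^2/|\tilde g|.$$
The complementary event has probability at most $Ce^{-cb}$, and on it the supremum is at most $|\tilde g|+1+2\|g\|_\infty$.

The vector $\tau^0$ is uniform on the sphere and independent of $g$. Hence
$$\mathbb E\Big(\sum_jg_j|t_j^0|^2\Big)^2=\mathbb EQ(t^0)^2\le C/b.$$
With $\mathbb E\|g\|_\infty\le\sqrt b$, this gives $\mathbb E\Psi(t^0)\le C/\sqrt b$. Moreover, $\mathbb E(R^2/|\tilde g|)\le\mathbb E|\tilde g|^{-1}\le C/\sqrt b$ and $\mathbb E|\tilde g|\le\sqrt{d+1}$. So the left side of (14) is at most $C/\sqrt b$. The supremum there is nonnegative, because $(J,\zeta)$ has a nontrivial kernel. Markov's inequality proves (13).

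Now write $Gw=Jt+B\nu$, where $B$ is Gaussian and independent of $J$. Applying (7) to $B$, conditionally on $J$, gives
$$\mathbb P\Big(\inf_{|v|\le r}|Gw|\le\frac\epsilon{\sqrt b}\Big)\le2\,\mathbb P\Big(\inf_{|v|\le r}\big[\,\big|Jt+|\nu|\zeta\big|+\langle g,\nu\rangle\big]\le\frac\epsilon{\sqrt b}\Big).\tag{15}$$
Suppose that (11), (13) and the event on the right of (15) all hold. Choose a chord for which the bracket is at most $2\epsilon/\sqrt b$, and put $z=Jt+|\nu|\zeta$. By (12), and by (13) with $\rho=|\nu|$,
$$|z|+|\nu|\le\frac{2\epsilon}{\sqrt b}+r\Big(\frac C{\sqrt b}+|z|\Big).$$
Since $r\le1/2$, we get $|z|+|\nu|\le C(\epsilon+r)/\sqrt b$. By (11), the vector $t=J^{-1}z-|\nu|J^{-1}\zeta$ has norm at most $C(\epsilon+r)$. For small constants $\epsilon$ and $r$, this contradicts $|t|^2\ge1/2$. The right side of (15) is therefore at most $0.04$. ∎

### A.5 Proof of Theorems 4.2 and 4.3

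A *$(K,q)$-pair* on $M^n$ is a random linear map $L:\mathbb R^{Dn}\to\mathbb R^{pn}$ with $\|L\|\le1$, together with a random set $A\subset M^n$, such that:

- $|Lv|\ge|v|/K$ whenever $v\in A-A$, or $v\in T_xM^n$ for some $x\in A$;
- $\mathbb P(x\in A)\ge q$ for every $x\in M^n$.

**Lemma A.7.** *There is a $(Cb^{1/2+1/a},q_b)$-pair on $M^b$, where $q_b=c$ if $a=2$ and $q_b=b^{-C}$ if $a<2$.*

*Proof.* Draw $G$ and $\Gamma$. Call $x$ *good* if the conclusions of Lemmas A.5 and A.6 hold at $x$. Each $x$ is good with probability at least $0.8$.

We claim that there are deterministic $0<\alpha\le\beta$ such that every chord at a good point satisfies
$$|GSv|\ge cb^{-1/a}|v|\qquad\text{or}\qquad\alpha\le|\Gamma Sv|\le\beta,\tag{16}$$
where $\beta/\alpha\le C$ if $a=2$, and $\beta/\alpha\le b^C$ if $a<2$. There are three possibilities.

- If $|v|\le r$, Lemma A.6 gives the first alternative.
- If $\sqrt d\,|Gw|>1$, the first alternative is immediate for $a=2$. For $a<2$, Lemma A.5(a) gives $\psi(v)\le Cd\,|Gw|^2$, which is again the first alternative.
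- Otherwise, Lemma A.5(b) gives $|Sv|\le|\Gamma Sv|\le C|Sv|$. For $a=2$, Lemma A.5(a) gives $r<|v|\le C$. For $a<2$, we have $rb^{-1/a}\le|Sv|\le\sqrt b\operatorname{diam}M$. In both cases the second alternative holds.

Choose $\vartheta$ independently and uniformly in $[0,2\beta]^k$, and set
$$A=\big\{x\text{ good}:\ \operatorname{dist}(\Gamma Sx-\vartheta,\ 2\beta\mathbb Z^k)<\alpha/2\big\}.$$
Then $\mathbb P(x\in A)\ge c(\alpha/\beta)^k\ge q_b$.

For distinct $x,y\in A$, the vector $\Gamma S(y-x)$ is at distance less than $\alpha$ from $2\beta\mathbb Z^k$. Its norm is thus less than $\alpha$ or greater than $\beta$, so the first alternative in (16) holds. The same inequality holds for tangent vectors at points of $A$, by passing to the limit in Lemma A.6.

Take $L=GS/(C\sqrt b)$ when $\|G\|\le C\sqrt b$. Otherwise $A$ is empty, and we take $L=0$. ∎

**Lemma A.8.** *If $M^n$ has a $(K,q)$-pair, then $N(M^n,2K)\le Cq^{-1}n\log(2nK)$.*

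*Proof.* Let $\delta=c/K^2$, and let $U\subset M^n$ be the open set of points at distance less than $\delta$ from $A$. We check that $L$ has distortion at most $2K$ on $U$. Take $x',y'\in U$, choose $x,y\in A$ within $\delta$ of them, and put $v=y'-x'$.

If $|v|\ge8K\delta$, then
$$|Lv|\ge\frac{|v|-2\delta}K-2\delta\ge\frac{|v|}{2K}.$$

If $|v|<8K\delta$, then by (3), $v$ is within $8\kappa K\delta|v|$ of $T_{x'}M^n$. The tangent projections at $x$ and $x'$ are block diagonal and differ in norm by at most $C\delta$. For small $c$, the vector $v$ is therefore within $|v|/(4K)$ of $T_xM^n$. Again $|Lv|\ge|v|/(2K)$.

A product of nets in $M$ gives a set $E\subset M^n$ of at most $(C\sqrt n/\delta)^{pn}$ points whose open $\delta$-balls cover $M^n$. Take $\ell$ independent copies of $(L,A)$. The probability that some point of $E$ lies in none of the sets $A$ is at most $|E|e^{-q\ell}$. This is less than one for some $\ell\le Cq^{-1}n\log(2nK)$. When the sets $A$ cover $E$, the corresponding sets $U$ cover $M^n$. ∎

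We now prove the two theorems. Let $\gamma_a=2a/(2+a)$, so that $1/2+1/a=1/\gamma_a$. For a small constant $c$, put
$$b=\min\big(n,\lfloor cK^{\gamma_a}\rfloor\big).$$
If $b<3$, then $n$ or $K$ is bounded, and (1) gives both upper bounds.

Otherwise, divide the factors into $\lfloor n/b\rfloor$ blocks with sizes in $[b,2b)$. On each block take an independent pair from Lemma A.7. The direct sum of the maps and the product of the sets form a $(K',q)$-pair on $M^n$ with $K'=C(2b)^{1/\gamma_a}$. Our choice of $b$ gives $2K'\le K$ and $\log K'\le C\log(2n)$. By Lemma A.8,
$$N(M^n,K)\le Cn\log(2n)\,q^{-1}.$$

If $a=2$, then $\gamma_a=1$ and
$$\log(1/q)\le Cn/b\le C+Cn/K.$$
This is the upper bound of Theorem 4.2. Its two-sided estimate follows with Theorem 4.1.

If $a<2$, then for any $0<\gamma<\gamma_a$,
$$\log(1/q)\le C\,\frac nb\log(2b)\le C\log(2n)+Cn/K^\gamma .$$
Since $\gamma_a\to2/3$ as $a\to1$, and $\gamma_a\to1$ as $a\to2$, Theorem 4.3 follows. ∎

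### A.6 Proof of Proposition 4.4

Let $f_l=((p+1)^l-1)/p$, so that $f_l=(p+1)f_{l-1}+1$. Suppose $n\ge f_N$, and let $L_1,\dots,L_N$ be linear maps to $\mathbb R^{pn}$. We construct a point $x\in(\mathcal S^p)^n$ at which all of them are singular.

Fix $x_j$ arbitrarily for $j>f_N$. Proceed through $l=N,\dots,1$, with $x_j$ already chosen for $j>f_l$. Consider the vectors $v$ with $v_j=0$ for $j\le f_{l-1}$ and $v_j\perp x_j$ for $j>f_l$. They form a space of dimension
$$(p+1)(f_l-f_{l-1})+p(n-f_l)=pn+1,$$
so $L_l$ annihilates some nonzero $v$ in it. Choose $x_j\perp v_j$ for $f_{l-1}<j\le f_l$. Then $v$ is tangent at $x$, whatever the remaining choices are.

The resulting point lies in no chart of finite distortion for any $L_l$. An atlas with $N$ charts therefore requires $n<f_N$, that is, $N>\log_{p+1}(pn+1)$. ∎
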